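# Learning a Flawed Model That Planners Can Rarely Exploit

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be useful for planning without having the right dynamics, provided it assigns the right values to the policies a planner considers. It has been unclear whether dynamics and rewards can be trained together toward this goal with a computational guarantee. This paper gives such a guarantee for every partially observable environment with $n$ hidden states and horizon $T$, with no observability, conditioning or mixing assumption. Using only episodes from the initial state distribution, the algorithm maintains a simulator that misvalues at most $\tilde O(nT)$ policies in any sequence. The policies may be arbitrary closed-loop programs, chosen after inspecting the simulator. The running time is quasi-polynomial. It is polynomial for fixed numbers of states and observations, where learning an accurate model is already cryptographically hard. As a consequence, for any reinforcement learning algorithm and any distribution of tasks, one can learn a model in which training on a new task is as good as training in the environment.

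## 1 Introduction

A planner searches for behavior that its model rates highly, so it tends to find the model's errors. Model-based reinforcement learning (MBRL) must therefore either remove those errors or make them harmless.

Talvitie (2018) took the second route. That paper bounds value error by the *hallucinated reward error*, which compares the rewards in parallel rollouts of the model and the environment. The bound has no dynamics term, which suggests training the dynamics and the rewards jointly for the sake of reward prediction. Talvitie left guarantees for joint training open. The analysis there also assumes a deterministic environment, a rollout policy that ignores its observations, and resets to an exploration distribution.

This paper gives a guarantee for joint training without those three assumptions. In their place we assume that the environment has $n$ hidden states. Even then, a flawed model is unavoidable for computational reasons.

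### 1.1 An Example

Suppose the environment displays $T-1$ fair coin flips and then asks the agent for a bit. The agent is rewarded with probability $0.9$ if its bit equals the parity of a secret subset of the flips, and with probability $0.1$ otherwise. Two hidden states suffice. Yet learning an accurate model amounts to learning parity with noise, which is believed to be intractable (cf. Mossel & Roch, 2006).

Now consider the model that pays a reward with probability $1/2$ regardless of the history. It is wrong after every sequence of flips, but exposing the flaw is as hard as finding the secret. If a planner or a demonstrator ever does produce a policy that earns $0.6$, then the policy itself contains information about the secret. Querying it on invented histories extracts that information (Goldreich & Levin, 1989), and the model can be repaired for good.

We will show that every finite-state environment behaves this way. Any policy that exposes a flaw can be turned into a repair, and few repairs are ever needed. The main device addresses Talvitie's question of what value to give a history that the model has hallucinated. We hand that history to the policy as if it were real, and let the policy finish the episode in the environment.

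Section 2 states the result. Section 3 describes the model, and Section 4 gives the training algorithm and its analysis. Section 5 draws consequences for MBRL.

## 2 Background

The environment is a partially observable Markov decision process (POMDP) with at most $n$ hidden states, action set $\mathcal A$, $q\ge2$ observations and horizon $T\ge 2$. Rewards are part of the observation. The initial state distribution is a row vector $\mu$. For a *symbol* $x=(a,o)$, let $P_t^x(s,s')$ be the probability that action $a$, taken in state $s$ at step $t$, produces observation $o$ and next state $s'$. Thus $\sum_oP_t^{(a,o)}\mathbf 1=\mathbf 1$.

A *word* $y$ is a sequence of symbols on an interval of steps, and $P^y$ is the product of the corresponding matrices. A *history* is a word starting at step 1. We write $P(h)=\mu P^h\mathbf 1$. The learner knows $n,\mathcal A,q,T$, and can only run episodes from $\mu$.

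A *model* is a rule $\hat P(o\mid h,a)$ for sampling the next observation. It is not told which policy is using it. We write $\hat P(y\mid h)$ for the product of its probabilities along a word $y$ following $h$. Likewise $\pi(y\mid h)$ is the product of a policy's action probabilities. Both are defined even when $h$ is impossible.

### 2.1 Bounding Value Error

A *test* $\tau=(\pi,f)$ is a history-dependent policy together with a payoff $f$ on complete histories. Both are black-box subroutines that accept any history. The payoff subroutine returns a random number in $[0,1]$ with mean $f(h)$, and may run episodes of its own. The true and predicted values are
$$V(\tau)=\sum_{|h|=T}\pi(h)P(h)f(h),\qquad \hat V(\tau)=\sum_{|h|=T}\pi(h)\hat P(h)f(h).$$

Hallucinated reward error is a special case. In a deterministic environment, draw an action sequence from the rollout policy and record its true rewards. Let $\pi$ replay the actions, and let $f$ be the scaled, discounted sum of absolute differences from the recorded rewards. Then $V(\tau)=0$, and the mean of $\hat V(\tau)$ is the scaled hallucinated reward error from the initial state.

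Learning proceeds in $m$ rounds. In each round the learner publishes a model, and an adversary who has seen everything so far chooses a test. The round is a *mistake* if $|V(\tau)-\hat V(\tau)|>\epsilon$. The learner may then run episodes, call the subroutines of any test seen so far, and revise its model.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. There is a learner with the following properties in every POMDP as above, with probability at least $1-\delta$.*

1. *It revises its model in at most*
$$B=O\big(nT\,(\log T\,\log(nq)+\log(1/\epsilon))\big)$$
*rounds, and makes no mistake in any other round.*
2. *Each round takes $(nq)^{O(\log T)}\operatorname{poly}(|\mathcal A|,1/\epsilon,\log(m/\delta))$ time, episodes and subroutine calls.*
3. *Each model has a state vector of dimension at most $n$ and simulates a step in $O(n^2q)$ arithmetic operations.*

Neither $B$ nor the dimension of the model depends on the complexity of the tests. In particular, a test may run an expensive planner on the current model at every step.

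### 2.2 Learning Accurate Models

Existing efficient algorithms for hidden-state models avoid the example of Section 1.1 in one of two ways. Some require informative observations, as in spectral learning (Hsu et al., 2012) and quasi-polynomial learning of observable POMDPs (Golowich et al., 2022). Others require queries about the environment's behavior after a chosen observation history (Mahajan et al., 2023; Liu & Moitra, 2025; Golowich et al., 2025). Theorem 1 needs neither, and it aims at a weaker notion of accuracy.

Its closest ancestor is the learning of deterministic automata from experiments and counterexamples (Angluin, 1987). Our splicing of a model prefix to a real suffix follows Rivest & Schapire (1993). The extension to weighted automata (Beimel et al., 2000) would require exact values of $P(h)$, which are typically exponentially small and cannot be measured. To our knowledge, no subexponential-time analogue was known for general POMDPs with episodic access.

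## 3 Building a Model from Experiments

The model will be a predictive state representation (Littman et al., 2001), built from a small table of experiments at each step. Such a table must discard effects below some threshold. Inverting the next table can magnify the resulting error by the reciprocal of its threshold, so with equal thresholds errors may grow exponentially in $T$. We use unequal thresholds arranged in a tree.

### 3.1 Windows and Thresholds

Append dummy steps so that $T=2^{d+1}-1$. Identify the steps $1,\dots,T$ with the nodes of a complete binary tree in post-order, and let $j(t)$ be the height of $t$. For $T=7$ the heights are $0,0,1,0,0,1,2$.

The subtree of $t$ occupies an interval $(\alpha(t),t]$, called its *window*. Add a node $T+1$ of height $d+1$ whose only child is $T$, so $\alpha(T+1)=0$. Say that $s$ is *inside* $t$ if $\alpha(t)<s<t$. We use two facts.

- **(F1)** If $s$ is inside $t$, then $(\alpha(t),s-1]$ is a concatenation of at most $j(t)-j(s)+2$ windows of nodes inside $t$. These nodes are the left siblings along the path from $t$ down to $s$, followed by the children of $s$.
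- **(F2)** If $\alpha(t)<s\le\min(t,T)$, then $(\alpha(t),s]$ is a concatenation of at most $d+1$ windows: those of the same left siblings, followed by that of $s$.

Set
$$C=3n^2,\qquad K=800\,nqC^3,\qquad \theta_t=\frac{\epsilon}{20T}K^{\,j(t)-d-1},\qquad \theta=\min_t\theta_t,$$
$$G=\frac{2n^2}{\theta},\qquad L=\frac{8T^2(2C)^{d+1}}{\epsilon},\qquad \zeta=\frac{\theta}{16\,nqTGL}.$$
Note that $1/\zeta=(nq)^{O(\log T)}/\epsilon^3$.

### 3.2 Probes and Tables

A *prefix probe* at time $t$ plays the first $t$ steps of an episode and outputs a weight in $[-1,1]$. We identify it with the row vector $u$ whose entry $u(s)$ is the expectation of the weight times the indicator that the hidden state is then $s$.

A *suffix probe* at time $t$ takes over after step $t$, without seeing the past, and outputs a number in $[-1,1]$. We identify it with the column vector $w$ of its expected outputs from each hidden state. The constant probe is $\mathbf 1$.

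The learner never sees these vectors. However, running $u$ and then $w$ and multiplying their outputs gives an unbiased sample of $uw$ in $[-1,1]$. The first time a pair is needed, the learner averages such samples and stores the result $\langle u,w\rangle$ permanently. Until the proof of Theorem 1, assume that all estimates are accurate. In particular,
$$|\langle u,w\rangle-uw|\le\zeta.$$

If $u$ is a prefix probe at time $t-1$, then $uP_t^{(a,o)}$ is one at time $t$: run $u$, play $a$, and set the weight to zero unless $o$ is observed.

For each $t=1,\dots,T$, the learner keeps $r_t$ prefix probes $u_{t,i}$, the rows of $U_t$, and $r_t$ suffix probes, the columns of $W_t$. The table $H_t=\langle U_t,W_t\rangle$ is always invertible. Initially all lists are empty, and an empty table has determinant 1. We fix $U_0=\mu$ and $r_0=1$. The *coordinates* of a prefix probe are
$$c_t(u)=\langle u,W_t\rangle H_t^{-1}.$$

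Tables change by three moves.

- **Add.** If $|\langle u,w\rangle-c_t(u)\langle U_t,w\rangle|>2\theta_t$, append $u$ and $w$.
- **Swap.** If $|c_t(u)_k|>2$, replace $u_{t,k}$ by $u$.
- **Drop.** If $|(H_t^{-1})_{lk}|>2/\theta_t$, delete prefix $k$ and suffix $l$.

A *revision* is one Add or Swap, followed by Drops until none applies. These are maximum-volume pivots (Goreinov & Tyrtyshnikov, 2001; Schork & Gondzio, 2020), and the counting argument below is the one used for barycentric spanners (Awerbuch & Kleinberg, 2008).

**Lemma 2.** *Between revisions, $r_t\le n$ and $\|c_t(u)\|_1\le G$ for every prefix probe $u$. There are at most $B=nT\log_2(n/\theta)$ revisions.*

*Proof.* Between revisions, the entries of $H_t^{-1}$ are at most $2/\theta_t$ in absolute value. So the least singular value of a nonempty $H_t$ is at least $\theta_t/(2r_t)$. If $r_t=n+1$, then $U_tW_t$ is singular, so that singular value is at most $(n+1)\zeta$. This contradicts $\zeta\le\theta/(32n^2)$. A revision increases $r_t$ by at most one, so $r_t\le n$. The bound on $c_t(u)$ follows.

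Let $\Phi_t=|\det H_t|/\theta_t^{r_t}$. Up to sign, Add multiplies the determinant by the Schur complement in its condition, Swap multiplies it by $c_t(u)_k$, and Drop multiplies it by $(H_t^{-1})_{lk}$. Thus every move more than doubles $\Phi_t$. Initially $\Phi_t=1$, and between revisions $\Phi_t\le(n/\theta)^n$. ∎

### 3.3 The Model

Let $A_t^x$ be the matrix whose $i$th row is $c_t(u_{t-1,i}P_t^x)$, and let $A^y$ be the product along a word. We use the maximum absolute row sum as the matrix norm. It is submultiplicative, and $\|A_t^x\|\le G$.

After a history $h$ of length $t$, the model's state is the row vector $A^h$. Define
$$p(h)=A^h\langle U_t,\mathbf 1\rangle,\qquad \hat P(o\mid h,a)=\frac{p(hao)^+}{\sum_{o'}p(hao')^+}.$$
Here $p(\emptyset)=1$ and $z^\pm=\max(\pm z,0)$. If the denominator is zero, the distribution is uniform.

The vector $A^hU_t$ plays the role of an unnormalized belief. It may have negative entries and may be far from the true belief.

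## 4 Training on Hallucinated Histories

Fix the current model and a test $(\pi,f)$. We describe an audit that either makes a revision or certifies that the round is not a mistake.

### 4.1 Checking the Model

The products $A^y$ may be large on words that the model almost never generates, and sampling cannot find such words. We therefore design the checks to ignore them.

Call a history $h$ *tame* if
$$\|A^{y}\|\le L\,\hat P(y\mid h_{1:\alpha(t)}),\qquad y=h_{\alpha(t)+1:s},\tag{1}$$
for every node $t$ and every $s$ with $\alpha(t)\le s\le\min(t,|h|)$. Prefixes of tame histories are tame. Let $\chi(h)=1$ if all proper prefixes of $h$ are tame, and let $\chi(h)=0$ otherwise.

For $t\le T$ and a history $h$ of length $\alpha(t)$, the *mass* of the window is
$$N_t(h)=\sum_y\pi(y\mid h)\,\chi(hy)\,\|A^y\|,$$
where $y$ ranges over words on $(\alpha(t),t]$. The window is *light* along any extension of $h$ if $N_t(h)\le2C$.

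Masses can be estimated inside the model. Continue $h$ by a word $y'$ up to time $t-1$, draw the next action $a$, and output
$$\mathbb 1[hy'\text{ tame}]\sum_o\|A^{y'ao}\|\big/\hat P(y'\mid h).$$
By (1), this estimator is unbiased and lies in $[0,qGL]$.

**Lemma 3.** *Suppose an interval following a history $h$ is a concatenation of $k$ windows. Then*
$$\sum_y\pi(y\mid h)\chi(hy)\|A^y\|\le(2C)^k,$$
*where the sum is over words on that interval along which all $k$ windows are light.*

*Proof.* Write $y=y_1\cdots y_k$. We have $\|A^y\|\le\prod_i\|A^{y_i}\|$ and $\chi(hy)\le\prod_i\chi(hy_1\cdots y_i)$. Whether the last window is light does not depend on $y_k$. Summing over $y_k$ therefore contributes a factor of at most $2C$. Repeat for the other windows. ∎

A *check* is a triple $(b,\phi,w)$. Here $b$ is a time, $w$ is a suffix probe at time $b$, and $\phi$ is a function on histories of length $b$ with $|\phi|\le\chi$.

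For each history $g$ with $|g|\le b$, a check defines a suffix probe $w_g$ at time $|g|$. This probe runs $\pi$ in the environment until time $b$, *pretending that the history so far was $g$*. If it sees the word $y$, it then runs $w$ and multiplies the output by $\phi(gy)$. Thus
$$w_g=\sum_y\pi(y\mid g)\phi(gy)P^yw.$$
For $|g|<b$, it follows that
$$w_g=\sum_x\pi(x\mid g)P^xw_{gx},\qquad\text{and}\qquad w_{gx}=0\ \text{ unless $g$ is tame}.\tag{2}$$
For $|g|=s-1<b$, define the *hallucinated value error* as the vector
$$E(g,x)=(U_{s-1}P_s^x-A_s^xU_s)\,w_{gx}.$$

Each node has a short list of checks. For $t\le T$ they are $(t,\phi_{ik},w)$, where $w$ is a column of $W_t$, $i\le r_{\alpha(t)}$, $k\le r_t$, and
$$\phi_{ik}(hy)=\chi(hy)\operatorname{sign}\big((A^y)_{ik}\big),\qquad |h|=\alpha(t).$$
Given $h$, the same functions define prefix probes at time $t$:
$$u^{ik}=\sum_y\pi(y\mid h)\phi_{ik}(hy)\,u_{\alpha(t),i}P^y.$$
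To run $u^{ik}$, run $u_{\alpha(t),i}$, continue with $\pi$ pretending that the history was $h$, and multiply the weight by $\phi_{ik}$.

The checks of node $T+1$ have $w=\mathbf 1$ and the following functions $\phi$:

- **(a)** $\chi(h)\mathbb 1[p(h)<0]$, for each $b=1,\dots,T$;
- **(b)** $\phi(hao)=\chi(hao)\operatorname{sign}\big(p(h)-\sum_{o'}p(hao')\big)$, for each $b=1,\dots,T$;
- **(c)** $\chi f$ and $\chi$, for $b=T$.

### 4.2 The Algorithm

Let $M=\lceil\zeta^{-1}\ln(2m(d+2)/\delta)\rceil$. In each round the learner runs Algorithm 1, stopping as soon as it has made one revision.

**Algorithm 1 (Audit).** Begin with $t=T+1$ and $h=\emptyset$.

1. Run $\pi$ in the model to draw $M$ independent continuations $g$ of $h$, each of total length $t-1$.
2. For each $g$ and each $s$ inside $t$, estimate $N_s(g_{1:\alpha(s)})$ to within $C/2$. If an estimate exceeds $3C/2$, replace $(t,h)$ by $(s,g_{1:\alpha(s)})$ and return to step 1.
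3. For each $g$, each $s$ inside $t$, each check of $t$ with $b\ge s$, each $i\le r_{s-1}$ and each symbol $x$, try to Add the pair $(u_{s-1,i}P_s^x,\;w_{g_{1:s-1}x})$ at time $s$.
4. If $t\le T$, try to Swap in each $u^{ik}$ at time $t$.

Call a continuation $g$ *bad* if either of the following holds for some $s$ inside $t$:

- the window of $s$ is not light along $g$;
- $\|E(g_{1:s-1},x)\|_\infty>3\theta_s$ for some symbol $x$ and some check of $t$ with $b\ge s$.

Drawing a bad continuation forces a descent in step 2 or a revision in step 3. For the second condition, this is because each entry of $E$ is within $\zeta(1+G)\le\theta_s$ of the quantity examined by Add.

Call $(t,h)$ *quiet* if a random continuation is bad with probability at most $\zeta$.

### 4.3 Analysis

The first lemma compares two ways of evaluating a check. In one, the environment plays throughout. In the other, the model plays until time $s$ and the environment finishes.

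**Lemma 4.** *Suppose $(t,h)$ is quiet, and write $\alpha=\alpha(t)$. Fix a check $(b,\phi,w)$ of $t$ and a unit row vector $e_i$ with $i\le r_\alpha$. For $\alpha\le s\le\min(b,t-1)$, let*
$$D_s=\sum_{y\text{ on }(\alpha,s]}\pi(y\mid h)\,e_iA^yU_s\,w_{hy}.$$
*Then $|D_s-D_\alpha|\le\theta_t/(4n)$.*

*Proof.* For $s>\alpha$, equation (2) gives
$$D_{s-1}-D_s=\sum_{\substack{y\text{ on }(\alpha,s-1]\\ hy\text{ tame}}}\pi(y\mid h)\sum_x\pi(x\mid hy)\;e_iA^yE(hy,x).$$
Note that $\sum_x\pi(x\mid hy)=q$. Call $y$ *clean* if the windows in (F1) are light along $hy$ and $\|E(hy,x)\|_\infty\le3\theta_s$ for all $x$. By Lemma 3, the clean words contribute at most
$$3q\,\theta_s(2C)^{j(t)-j(s)+2}$$
in absolute value.

If $y$ is not clean, every continuation through $hy$ is bad. Such words therefore have total probability at most $\zeta$ in the model. For the tame ones, $\|A^y\|\le L\hat P(y\mid h)$. Also $\|E\|_\infty\le1+G\le2G$ always. So these words contribute at most $2qGL\zeta$.

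At most $2^k$ nodes inside $t$ have height $j(t)-k$, and each has threshold $\theta_tK^{-k}$. Summing over nodes gives
$$|D_s-D_\alpha|\le12qC^2\theta_t\sum_{k\ge1}\Big(\frac{4C}{K}\Big)^k+2TqGL\zeta\le\frac{96qC^3\theta_t}{K}+\frac{\theta}{8n}\le\frac{\theta_t}{4n}.\qquad∎$$

Next we show that large mass in a quiet window reflects something real. The signs of the model's coordinates identify an experiment that is better than one in the table.

**Lemma 5.** *If $t\le T$, the pair $(t,h)$ is quiet, and no $u^{ik}$ permits a Swap, then $N_t(h)\le C$.*

*Proof.* Fix $i$ and $k$, and let $w^l$ be column $l$ of $W_t$. Split each word on the window as $y=y'x$. By the definition of $A_t^x$,
$$\sum_y\pi(y\mid h)\chi(hy)\,|(A^y)_{ik}|=\sum_l z_l\,(H_t^{-1})_{lk},\tag{3}$$
where
$$z_l=\sum_{y',x}\pi(y'x\mid h)\,\phi_{ik}(hy'x)\;e_iA^{y'}\langle U_{t-1}P_t^x,w^l\rangle.$$

By (1), replacing the estimates in $z_l$ with their true values changes it by at most $qL\zeta$. The result is $D_{t-1}$ for the check $(t,\phi_{ik},w^l)$. For the same check, $D_\alpha=u^{ik}w^l$. Lemma 4 gives
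$$|z_l-\langle u^{ik},w^l\rangle|\le qL\zeta+\frac{\theta_t}{4n}+\zeta\le\frac{\theta_t}{2n}.$$
The entries of $H_t^{-1}$ are at most $2/\theta_t$ in absolute value. Hence (3) is at most $|c_t(u^{ik})_k|+1\le3$. Summing over at most $n^2$ pairs $(i,k)$ proves the claim. ∎

At the top node, the checks force the signed numbers $p(h)$ to behave like probabilities. Sampling from their positive parts then does little harm.

**Lemma 6.** *If $(T+1,\emptyset)$ is quiet, then $|V(\tau)-\hat V(\tau)|\le\epsilon$.*

*Proof.* Let $\eta=\theta_{T+1}/2=\epsilon/(40T)$. By (1),
$$\sum_{|h|=b}\pi(h)\chi(h)\|A^h\|\le qGL.$$
Also $|p(h)-A^hU_b\mathbf 1|\le\zeta\|A^h\|$. For every check of $T+1$, Lemma 4 therefore gives
$$\Big|\sum_{|h|=b}\pi(h)\phi(h)\big(p(h)-P(h)\big)\Big|\le\frac{\theta_{T+1}}{4n}+qGL\zeta\le\eta.\tag{4}$$
Since $P\ge0$, check (a) yields
$$\sum_{|h|=b}\pi(h)\chi(h)\,p(h)^-\le\eta.\tag{5}$$

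In check (b), $\phi(hao)$ does not depend on $o$, so write it as $\phi(h,a)$. For $|h|=b-1$ we then have $w_h=\sum_a\pi(a\mid h)\phi(h,a)\mathbf 1$. Lemma 4 at time $b-1$ shows that
$$\sum_{|h|=b-1}\sum_a\pi(h)\pi(a\mid h)\phi(h,a)p(h)$$
is also within $\eta$ of the check's true value $D_0$. Subtracting (4),
$$\sum_{\substack{|h|=b-1\\ h\text{ tame}}}\sum_a\pi(h)\pi(a\mid h)\Big|p(h)-\sum_op(hao)\Big|\le2\eta.\tag{6}$$

The definition of the model gives, even when its denominator is zero,
$$\sum_o\big|p(h)\hat P(o\mid h,a)-p(hao)^+\big|=\Big|p(h)-\sum_op(hao)^+\Big|.$$
Consequently
$$\sum_o|\hat P(hao)-p(hao)|\le|\hat P(h)-p(h)|+\Big|p(h)-\sum_op(hao)\Big|+2\sum_op(hao)^-.$$
Multiply by $\pi(h)\pi(a\mid h)$ and sum over $a$ and tame $h$. By (5), (6) and induction on the length,
$$\sum_{|h|=T}\pi(h)\chi(h)\,|\hat P(h)-p(h)|\le4T\eta.$$
Combining this with (4) for the checks (c), we obtain
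$$\Big|\sum_{|h|=T}\pi(h)\chi(h)F(h)\big(\hat P(h)-P(h)\big)\Big|\le5T\eta=\frac\epsilon8\qquad\text{for }F\in\{f,1\}.\tag{7}$$

It remains to account for rollouts with $\chi=0$. Consider the shortest prefix of such a rollout that is not tame. It has the form $gy$, where $y$ occupies an interval as in (F2), $\chi(gy)=1$, and $\hat P(y\mid g)<\|A^y\|/L$.

Fix the interval and condition on $g$. By Lemma 3, the model's probability of such a $y$ with all its windows light is at most $(2C)^{d+1}/L$. There are at most $T^2$ intervals, and some window fails to be light with probability at most $\zeta$. So $\chi=0$ has probability at most $\zeta+\epsilon/8\le\epsilon/4$ in the model.

By (7) with $F=1$, the same event has probability at most $3\epsilon/8$ in the environment. Now (7) with $F=f$ gives
$$|V(\tau)-\hat V(\tau)|\le\epsilon/8+\epsilon/4+3\epsilon/8<\epsilon.\qquad∎$$

*Proof of Theorem 1.* Each descent lowers the height, so an audit visits at most $d+2$ pairs $(t,h)$. By the choice of $M$, with probability at least $1-\delta/2$ a bad continuation is drawn at every visited pair that is not quiet.

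The total number $R$ of estimates is at most $mM\operatorname{poly}(n,q,|\mathcal A|,T)$. Use $O(\zeta^{-2}\log(R/\delta))$ fresh samples for each. By Hoeffding's inequality and a union bound, all estimates of pairings and masses are accurate with probability at least $1-\delta/2$. Assume both events.

Suppose an audit ends at $(t,h)$ without a revision. It drew no bad continuation there, so $(t,h)$ is quiet. If $t\le T$, then the audit descended to this pair, so $N_t(h)>C$. This contradicts Lemma 5. Hence $t=T+1$, and by Lemma 6 the round is not a mistake. Lemma 2 now gives the first and third claims.

For the second claim, we must check that probes built from older probes remain cheap. A stored prefix probe extends a single probe from a strictly earlier time. A stored suffix probe hands over to a single probe from a strictly later time, or to $\mathbf 1$. So each probe has at most $T$ stages. Each stage uses the policy of one past test and evaluates one function $\phi$, using a frozen copy of the model that defined it.

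Running a probe therefore takes at most $T$ policy calls, at most one payoff call after the episode ends, and polynomially many operations on rationals of polynomial length. The bound on $1/\zeta$ completes the proof. ∎

## 5 Implications for MBRL

Training a model for the values it predicts has a long history (Farahmand et al., 2017; Silver et al., 2017; Oh et al., 2017; Grimm et al., 2020). So does training it against the policies that use it (Ross & Bagnell, 2012; Talvitie, 2017; Dann et al., 2026). Theorem 1 gives an explicit algorithm for such an objective when the state is hidden, with no optimization oracle over models.

The objective is also a form of computational indistinguishability (Trevisan et al., 2009; Dwork et al., 2021). The general constructions in that literature build the distinguishers into the model. Here the tests are used only during training, and the published model is just a list of matrices and vectors. Finally, factors of the form $n^{O(\log T)}$ arise from binary trees in tensor cross approximation (Savostyanov, 2014; Qin et al., 2022), where individual entries can be queried.

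A *test source* is any randomized procedure that reads a model and returns a test. It may use the environment. The standard conversion of a mistake bound (Angluin, 1987) yields a single model that withstands it.

**Theorem 7.** *For any test source, $O(B\epsilon^{-1}\log(B/\delta))$ rounds suffice to find, with probability at least $1-2\delta$, a model satisfying*
$$\mathbf E\,|V(\tau)-\hat V(\tau)|\le2\epsilon,$$
*where $\tau$ is drawn by the source after reading that model.*

*Proof.* Draw tests from the source, and stop after $k=\lceil\epsilon^{-1}\ln((B+1)/\delta)\rceil$ consecutive rounds without a revision. Suppose a model's probability of a mistake exceeds $\epsilon$. It then avoids mistakes on $k$ fresh tests with probability at most $\delta/(B+1)$. Apply Theorem 1 and take a union bound over at most $B+1$ models. Since values lie in $[0,1]$, a mistake probability of at most $\epsilon$ gives the result. ∎

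For example, let the source draw a task $f$. With equal probability, it returns the planner's policy $\hat\pi_f$ or a reference policy $\pi_f$ obtained by any other means. Then
$$\mathbf E\big[V(\pi_f,f)-V(\hat\pi_f,f)\big]\le\mathbf E\big[\hat V(\pi_f,f)-\hat V(\hat\pi_f,f)\big]+4\epsilon.$$
The first term on the right is the planner's shortfall within its own model. No term measures error in the dynamics.

At the other extreme, suppose a teacher supplies a misvalued test whenever one exists. After at most $B$ such tests, the model's trajectories are within $\epsilon$ of the truth in total variation under every policy. In this sense, up to quasi-polynomial time, the whole difficulty of learning a POMDP lies in finding counterexamples.

### 5.1 Training Inside the Model

Exact planning in a POMDP is intractable. We can dispense with it by running any given reinforcement learning algorithm inside the model.

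**Theorem 8.** *Fix a samplable distribution of tasks $f$ and an algorithm that, given $f$, uses $k$ episodes and outputs a policy. Let $J(f)$ be the expected true value of its output when those episodes are real. Let $\hat J(f)$ be the expected true value when they are all simulated by the model. With probability at least $1-2\delta$, Theorem 7 at accuracy $\epsilon/(2k)$ yields a model with*
$$\mathbf E_f\,|J(f)-\hat J(f)|\le\epsilon.$$

*Proof.* Let $J_i(f)$ be the expected true value when the first $i$ episodes are simulated and the rest are real. Thus $J_0=J$ and $J_k=\hat J$.

The test source draws $f$, the algorithm's random bits, and a uniform index $i\le k$. It runs the first $i-1$ episodes in the model. The test's policy is the algorithm's behavior in episode $i$. Its payoff subroutine takes a history for that episode, completes training in the environment, and returns the payoff of one real episode of the resulting policy.

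Given $f$ and $i$, the means of $V(\tau)$ and $\hat V(\tau)$ are $J_{i-1}(f)$ and $J_i(f)$. Therefore
$$\mathbf E_f|J_0-J_k|\le\sum_{i=1}^k\mathbf E_f|J_{i-1}-J_i|\le k\,\mathbf E|V(\tau)-\hat V(\tau)|\le\epsilon.\qquad∎$$

Building this model costs more than solving one task directly. The cost is paid once, however, and does not depend on the number of tasks. Afterwards, new tasks from the distribution need no real episodes.

### 5.2 Limitations

The learner need not discover a reward that no test ever finds. This is unavoidable, and the usual combination locks also show that the mistake bound is nearly tight.

**Theorem 9.** *Let $n\ge2$, $Q\ge1$, $\ell=\lceil\log_2(2Q)\rceil$ and $T\ge2\max(\ell,\lceil\log_2n\rceil)$. For $\epsilon<1/2$, any learner using at most $Q$ episodes in total makes $\Omega(nT/\ell)$ expected mistakes on some POMDP with two actions and two observations, for some sequence of at most $nT$ tests.*

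*Proof.* The first few actions select one of $\Omega(n)$ lanes, with two states per lane. Divide the remaining time into segments of length $\ell$. Give each pair of a lane and a segment an independent uniform key in $\{0,1\}^\ell$ and an independent uniform bit. The two states record whether the actions in the current segment match the key so far. A complete match displays the bit. All other observations are zero.

Present one test per pair. It selects the lane, plays the key in that segment and zeros in the others, and pays the segment's last observation.

Fix a pair and compare the two values of its bit. If the bit is zero, everything the learner sees before this test is independent of the key. It therefore plays the key beforehand with probability at most $Q2^{-\ell}\le1/2$. Otherwise it publishes the same model for both values of the bit, and errs by at least $1/2$ for one of them. So each test is a mistake with probability at least $1/4$. Averaging over the environments gives the result. ∎

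For the learner of Theorem 1 on these instances, with $\epsilon$ and $\delta$ fixed, $\log Q$ is polylogarithmic in $n$ and $T$. Its mistake bound is thus optimal up to logarithmic factors among learners with a comparable budget.

## 6 Conclusion

This paper has shown that every finite-state environment admits a small model, learnable in quasi-polynomial time, that any sequence of planners can exploit only $\tilde O(nT)$ times. The model's dynamics need not be correct. They are trained by letting the environment complete histories that the model has hallucinated.

Two questions remain open. We do not know whether the factor $(nq)^{O(\log T)}$ can be made polynomial. We have also assumed a bound on the number of hidden states, so the result does not compete with the best small model of an arbitrarily complex environment.
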